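# Lagrangian Design of Variable-Rate Vector Quantizers From Training Data: Short Proofs of Consistency and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linder proved that variable-rate vector quantizers minimizing the empirical Lagrangian distortion are consistent for stationary ergodic sources with finite second moment. We give a short proof that uses only the ergodic theorem and the triangle inequality. It rests on the fact that the square root of the Lagrangian cost is the distance to a set. The same fact gives an elementary proof of Linder's $O(n^{-1/2})$ bound for independent bounded data, with a constant that does not depend on the dimension.

**Index Terms**—Consistency, empirical design, Lagrangian distortion, Lipschitz functions, variable-rate quantization.

## I. INTRODUCTION

A quantizer fitted to a training sequence should perform almost optimally on the source once the sequence is long. For fixed-rate quantizers this was established by Pollard [1]. For variable-rate quantizers, judged by the Lagrangian criterion of Chou *et al.* [2], it is the main theorem of Linder [3, Theorem 2], who also obtained a convergence rate for bounded sources [3, Theorem 3].

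The consistency proof in [3] adapts Pollard's use of the $L_2$ Wasserstein distance. It expresses the optimal performance through random quantizers, deduces that this performance is continuous in the source distribution, and then compares training and test distortion by a coupling. Along the way it invokes the existence of optimal quantizers, of optimal prefix codes on infinite alphabets, and of optimal couplings, as well as the Wasserstein convergence of empirical distributions. Raginsky [4, Appendix] also uses random quantizers in his treatment of general alphabets. The rate in [3] comes from a structural lemma for optimal quantizers, a sharp form of the Vapnik–Chervonenkis inequality, Sauer's lemma, and the VC dimension of balls.

Our purpose is to prove both theorems, under their original hypotheses, without any of these tools. For consistency, we round the source to finitely many values. The cell probabilities of the rounding are eventually at most a factor close to one above their empirical frequencies. Since the square root of the cost is 1-Lipschitz, this comparison passes to all generalized nearest neighbor quantizers at once, whatever their codebooks and code lengths.

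The ingredients are familiar; the contribution is the shorter route. The square root of the cost is a *power distance*, a standard object in computational geometry whose empirical approximation is studied by Brécheteau and Levrard [5]. Its Lipschitz property plays the role of the nearest neighbor comparisons in [1] and [3, eq. (5)]. Rounding the argument of a Lipschitz function is a standard device as well (see, e.g., [6]). For the rate, we bound the code lengths by comparison with the rate-zero quantizer and apply Kraft's inequality, as in [3, Lemma 3], which credits an idea of Chou and Betts [7]. We then follow the fixed-rate argument of Biau *et al.* [8] and Maurer [9].

Section II fixes notation. Section III proves consistency and Section IV the finite sample bound. Section V treats entropy-constrained quantizers. The Appendix proves an inequality needed only in Section IV.

## II. PRELIMINARIES

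Fix $\lambda>0$. A variable-rate quantizer $q\equiv(\alpha,\beta,\ell)$ with countable index set $\mathcal I$ consists of a measurable encoder $\alpha:\mathbb R^d\to\mathcal I$, a decoder $\beta:\mathcal I\to\mathbb R^d$, and nonnegative integer code lengths satisfying Kraft's inequality $\sum_i2^{-\ell(i)}\le1$. Put

$$g_q(x)\triangleq\bigl(\|x-\beta(\alpha(x))\|^2+\lambda\ell(\alpha(x))\bigr)^{1/2}.$$

For a distribution $\nu$, write $\|h\|_\nu=(\int h^2\,d\nu)^{1/2}$. The Lagrangian distortion and its optimal value are

$$\Delta_\lambda(\nu,q)\triangleq\|g_q\|_\nu^2,\qquad \Delta_\lambda^*(\nu)\triangleq\inf_q\Delta_\lambda(\nu,q).$$

The quantizer with the single codevector $0$ and code length $0$ shows that

$$\Delta_\lambda^*(\nu)\le\int\|x\|^2\,\nu(dx).\tag{1}$$

We call $\alpha$ a *generalized nearest neighbor encoder* if, for every $x$, the index $\alpha(x)$ minimizes $\|x-\beta(i)\|^2+\lambda\ell(i)$. A minimizer exists because Kraft's inequality allows only finitely many indices below any given length. For such an encoder,

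$$g_q(x)=\min_i\|(x,0)-z_i\|,\qquad z_i\triangleq\bigl(\beta(i),\sqrt{\lambda\ell(i)}\bigr)\in\mathbb R^{d+1}.$$

This is the distance from $(x,0)$ to a set, so the triangle inequality gives

$$|g_q(x)-g_q(y)|\le\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d.\tag{2}$$

Let $\mu_n$ be the empirical distribution of the training vectors $X_1,\dots,X_n$. As in [3], an *empirically optimal quantizer* $q_n^*$ is a minimizer of $\Delta_\lambda(\mu_n,q)$ with a generalized nearest neighbor encoder.

Such a quantizer exists. The sample has finitely many partitions. For each, the centroids minimize the squared error, and the total code length, a nonnegative integer, attains its minimum. Take the best partition and replace its encoder by a generalized nearest neighbor encoder, which cannot increase the cost.

## III. CONSISTENCY OF THE EMPIRICAL DESIGN

Let $X_1,X_2,\dots$ be stationary and ergodic with marginal distribution $\mu$. Birkhoff's ergodic theorem states that $\int\phi\,d\mu_n\to\int\phi\,d\mu$ almost surely for each $\mu$-integrable function $\phi$.

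*Theorem 1 ([3, Theorem 2]):* If $\mu$ has finite second moment, then every sequence of empirically optimal quantizers satisfies

$$\lim_{n\to\infty}\Delta_\lambda(\mu,q_n^*)=\Delta_\lambda^*(\mu)\quad\text{a.s.}$$

*Proof:* Let $\delta=\Delta_\lambda^*(\mu)^{1/2}$, which is finite by (1), and fix $\epsilon>0$. Choose a quantizer $q$ with $\|g_q\|_\mu<\delta+\epsilon$. Choose also a measurable map $\pi:\mathbb R^d\to\mathbb R^d$ with finitely many values whose error $e(x)=\|x-\pi(x)\|$ satisfies $\|e\|_\mu<\epsilon$. Since the second moment is finite, it suffices to round to a fine grid inside a large ball and to $0$ outside it.

Apply the ergodic theorem to $g_q^2$, to $e^2$, and to the indicators of the finitely many cells $S=\pi^{-1}(y)$. Almost surely, for all large $n$,

$$\|g_q\|_{\mu_n}<\delta+\epsilon,\qquad\|e\|_{\mu_n}<\epsilon,\qquad\mu(S)\le(1+\epsilon)^2\mu_n(S)\ \text{ for every cell }S.$$

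(The last inequality is trivial when $\mu(S)=0$.)

For such $n$, let $g=g_{q_n^*}$. The function $g\circ\pi$ is constant on each cell, $|g-g\circ\pi|\le e$ by (2), and $\|g\|_{\mu_n}\le\|g_q\|_{\mu_n}$ by empirical optimality. Hence

$$\begin{aligned}
\delta\le\|g\|_\mu&\le\|g\circ\pi\|_\mu+\epsilon\\
&\le(1+\epsilon)\|g\circ\pi\|_{\mu_n}+\epsilon\\
&\le(1+\epsilon)\bigl(\|g\|_{\mu_n}+\epsilon\bigr)+\epsilon\\
&\le(1+\epsilon)(\delta+2\epsilon)+\epsilon.
\end{aligned}$$

Letting $\epsilon\to0$ along a sequence proves the theorem. $\square$

## IV. FINITE SAMPLE BOUND

Now let the $X_k$ be independent with common distribution $\mu$ supported on $B_T=\{x:\|x\|\le T\}$. As is implicit in [3], $q_n^*$ is chosen measurably in the data.

Let $\mathcal A$ be the class of affine functions $x\mapsto b+\langle w,x\rangle$ with $|b|\le16T^2$ and $\|w\|\le8T$, and put

$$\mathcal H_N\triangleq\{\min(a_1,\dots,a_N):a_1,\dots,a_N\in\mathcal A\}.$$

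*Lemma 1:* Let $N=\lfloor2^{9T^2/\lambda}\rfloor$. If $X_1,\dots,X_n\in B_T$, then there is an $h\in\mathcal H_N$ such that $g_{q_n^*}(x)^2=\|x\|^2+h(x)$ on $B_T$.

*Proof:* Write $q_n^*\equiv(\alpha,\beta,\ell)$ and $g=g_{q_n^*}$. By (1), $\|g\|_{\mu_n}\le T$, so $g(X_k)\le T$ for some $k$. By (2), $g\le3T$ throughout $B_T$. Thus if $i=\alpha(x)$ with $x\in B_T$, then $\|(x,0)-z_i\|\le3T$, and therefore

$$\lambda\ell(i)\le9T^2,\qquad\|\beta(i)\|\le\|z_i\|\le4T.$$

Kraft's inequality allows at most $N$ such indices. On $B_T$,

$$g(x)^2-\|x\|^2=\min_{i\in\alpha(B_T)}\bigl(\|z_i\|^2-2\langle\beta(i),x\rangle\bigr),$$

and the right side belongs to $\mathcal H_N$, with terms repeated if necessary. $\square$

*Theorem 2 (cf. [3, Theorem 3]):* With $N$ as in Lemma 1, for every $n\ge1$ and every $\mu$ supported on $B_T$,

$$\mathbb E\Delta_\lambda(\mu,q_n^*)-\Delta_\lambda^*(\mu)\le\frac{48NT^2}{\sqrt n}.$$

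*Proof:* For each fixed $q$ we have $\mathbb E\Delta_\lambda(\mu_n,q_n^*)\le\mathbb E\Delta_\lambda(\mu_n,q)=\Delta_\lambda(\mu,q)$. Hence $\mathbb E\Delta_\lambda(\mu_n,q_n^*)\le\Delta_\lambda^*(\mu)$, and it suffices to bound

$$G\triangleq\mathbb E\int g_{q_n^*}^2\,d(\mu-\mu_n).$$

Apply Lemma 1 and note that the term $\|x\|^2$ contributes zero to $G$. Let $X_1',\dots,X_n'$ be an independent copy of the sample, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of both samples. The usual symmetrization gives

$$\begin{aligned}
nG&\le\mathbb E\sup_{h\in\mathcal H_N}\sum_k\Bigl(\int h\,d\mu-h(X_k)\Bigr)\\
&\le\mathbb E\sup_{h\in\mathcal H_N}\sum_k\bigl(h(X_k')-h(X_k)\bigr)\\
&=\mathbb E\sup_{h\in\mathcal H_N}\sum_k\sigma_k\bigl(h(X_k')-h(X_k)\bigr)
\le2\,\mathbb E\sup_{h\in\mathcal H_N}\sum_k\sigma_kh(X_k).
\end{aligned}$$

The second step is Jensen's inequality. The equality holds because exchanging $X_k$ and $X_k'$ preserves the joint distribution. The suprema are measurable, since they can be restricted to a countable dense set of coefficients.

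By Lemma 2 in the Appendix, the last expectation is at most $N$ times

$$\mathbb E\sup_{a\in\mathcal A}\sum_k\sigma_ka(X_k)=16T^2\,\mathbb E\Bigl|\sum_k\sigma_k\Bigr|+8T\,\mathbb E\Bigl\|\sum_k\sigma_kX_k\Bigr\|\le24T^2\sqrt n.$$

Here we used $\mathbb E|\sum_k\sigma_k|^2=n$ and $\mathbb E\|\sum_k\sigma_kX_k\|^2\le nT^2$. Thus $G\le48NT^2/\sqrt n$. $\square$

*Remark:* The statement in [3] asks only for a constant depending on $d$, $\lambda$, and $T$. Its proof gives one of order $T^2\sqrt{M(d+1)\ln(M(d+1))}$, where $M=\lfloor2^{5t}\rfloor$ and $t=T^2/\lambda$. The following optional argument shows that one may take $N=\lfloor(9t+1)2^{t+1}\rfloor$ above, which also improves the growth in $t$.

First, every index of $q_n^*$ is used by a training vector. Otherwise the Kraft sum of the used indices is less than $1$, hence at most $1-2^{-L}$, where $L\ge1$ is their largest length. We could then discard the unused indices and shorten one longest codeword, contradicting optimality.

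Next, let $m=\lfloor t\rfloor+1$ and suppose that $2^m$ indices have the same length $l$, so that $l\ge m$. Merge their cells into one cell with codevector $0$ and length $l-m$. The Kraft sum is unchanged, while the cost of each affected training vector drops from at least $\lambda l$ to at most $T^2+\lambda(l-m)<\lambda l$. This is again a contradiction. So each of the possible lengths $0,\dots,\lfloor9t\rfloor$ occurs fewer than $2^{t+1}$ times.

## V. ENTROPY-CONSTRAINED QUANTIZATION

As observed in [3, Sec. V], measuring the rate by entropy amounts to allowing nonnegative real lengths in Kraft's inequality. Empirically optimal quantizers still exist, because the best length for a block $S$ of a partition of the sample is $-\log_2\mu_n(S)$. The proofs of Theorem 1, Lemma 1, and Theorem 2 never use that the lengths are integers. Both theorems therefore hold for entropy-constrained quantizers, with $N=\lfloor2^{9T^2/\lambda}\rfloor$.

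## APPENDIX

The following inequality is known; an estimate of this kind underlies [8]. The proof replaces one sign at a time, by the method of Meir and Zhang [10] and Maurer [9].

*Lemma 2:* For any $x_1,\dots,x_n\in\mathbb R^d$, any $N\ge1$, and independent uniform signs $\sigma_k$,

$$\mathbb E\sup_{h\in\mathcal H_N}\sum_k\sigma_kh(x_k)\le N\,\mathbb E\sup_{a\in\mathcal A}\sum_k\sigma_ka(x_k).$$

*Proof:* Let $u,v_1,\dots,v_N$ be bounded functions on a set $\Theta$, let $v=\min_iv_i$, and let $\tau,\tau_1,\dots,\tau_N$ be independent uniform signs. If $j$ attains the minimum at $s'$, then $v(s)-v(s')\le v_j(s)-v_j(s')$. Hence

$$\begin{aligned}
\mathbb E\sup_\Theta(u+\tau v)&=\tfrac12\sup_{s,s'}\bigl[u(s)+u(s')+v(s)-v(s')\bigr]\\
&\le\max_j\tfrac12\sup_{s,s'}\bigl[u(s)+u(s')+v_j(s)-v_j(s')\bigr]\\
&=\max_j\mathbb E\sup_\Theta(u+\tau_jv_j)\le\mathbb E\sup_\Theta\Bigl(u+\sum_i\tau_iv_i\Bigr).
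\end{aligned}$$

The last step is Jensen's inequality in the signs $\tau_i$, $i\ne j$.

Apply this for $k=1,\dots,n$ in turn, conditionally on all other signs. Take $\Theta=\mathcal A^N$ and $v_i(a_1,\dots,a_N)=a_i(x_k)$, and let $u$ be the sum of the remaining terms. Step $k$ replaces $\sigma_k\min_ia_i(x_k)$ by $\sum_i\sigma_{ki}a_i(x_k)$, with new independent signs $\sigma_{ki}$. After $n$ steps we reach

$$\mathbb E\sup_{a_1,\dots,a_N\in\mathcal A}\sum_{i=1}^N\sum_k\sigma_{ki}a_i(x_k)=N\,\mathbb E\sup_{a\in\mathcal A}\sum_k\sigma_ka(x_k).\qquad\square$$

## REFERENCES

[1] D. Pollard, "Quantization and the method of $k$-means," *IEEE Trans. Inform. Theory*, vol. IT-28, pp. 199–205, Mar. 1982.

[2] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 37, pp. 31–42, Jan. 1989.

[3] T. Linder, "Lagrangian empirical design of variable-rate vector quantizers: Consistency and convergence rates," *IEEE Trans. Inform. Theory*, vol. 48, 2002, doi:10.1109/TIT.2002.804114.

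[4] M. Raginsky, "Joint universal lossy coding and identification of stationary mixing sources with general alphabets," arXiv:0901.1904, 2009.

[5] C. Brécheteau and C. Levrard, "The $k$-PDTM: A coreset for robust geometric inference," arXiv:1801.10346, 2018.

[6] G. Pagès, "Quadratic optimal functional quantization of stochastic processes and numerical applications," arXiv:0706.4450, 2007.

[7] P. A. Chou and B. J. Betts, "When optimal entropy-constrained quantizers have only a finite number of codewords," in *Proc. IEEE Int. Symp. Information Theory*, Cambridge, MA, 1998, p. 97.

[8] G. Biau, L. Devroye, and G. Lugosi, "On the performance of clustering in Hilbert spaces," *IEEE Trans. Inform. Theory*, vol. 54, pp. 781–790, Feb. 2008.

[9] A. Maurer, "A vector-contraction inequality for Rademacher complexities," arXiv:1605.00251, 2016.

[10] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, pp. 839–860, 2003.
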